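# On the Statistical Cost of Fine Sampling in Neural Controlled Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known generalization bounds for Neural Controlled Differential Equations (NCDEs) assume Lipschitz input paths and stay bounded as the sampling grid is refined. We show that for rough paths, refining the grid can make learning arbitrarily hard, and we find the exact rates. Consider a tanh controlled ResNet of fixed, large enough size with bounded weights, reading a fractional Brownian motion of Hurst index $H$ at $K$ times. Its Rademacher complexity on $n$ series is of exact order $\min\{1,\sqrt{K^{(1-2H)_+}/n}\}$, and no estimator learns the class from fewer than order $K^{(1-2H)_+}$ series. For $1/4<H<1/2$, the growth in $K$ disappears if the same vector fields are integrated exactly along the linear interpolation. For shallow ReLU fields with $W$ parameters on $\alpha$-Hölder paths, the sample complexity is of exact order $WK^{1-\alpha}$. In continuous time it is infinite for every $\alpha<1$, already in latent dimension three.

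## 1 Introduction

Many prediction problems start from a signal that evolves continuously but is recorded only at finitely many times. NCDEs (Kidger et al., 2020) let the record drive a learned differential equation. Their number of parameters does not depend on the number of observations, which suggests that observing a signal more often is statistically free.

**Rough time series.** Bleistein and Guilloux (2024) confirmed this for Lipschitz signals. On regular grids their generalization bound is uniform in the resolution, and their discretization bias vanishes with the mesh. They single out the effect of sampling as the crucial question. Their experiments, however, use fractional Brownian motion (fBM) with $H=0.4$, $0.6$ and $0.7$, which is not Lipschitz. On such data their bound grows exponentially in a power of the number of observations.

**Our setup.** We keep their model and their norm constraints, drop the Lipschitz assumption, and ask three questions.

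1. Does the sample complexity stay bounded as the grid is refined? If not, how fast does it grow?
2. Does this growth occur for typical inputs such as fBM?
3. Which design choices control it?

**Contribution.** We answer with upper and lower bounds that match up to constants. The table gives the order of the number of training series needed when each is observed $K$ times.

| Input | Activation | Embedding | Sample complexity |
|---|---|---|---|
| fBM, $H<1/2$ | tanh | fill-forward | $K^{1-2H}$ |
| fBM, $H\ge1/2$ | tanh | fill-forward | bounded |
| fBM, $1/4<H<1/2$ | tanh | linear, solved exactly | bounded |
| $\alpha$-Hölder, $\alpha<1/2$ | tanh | fill-forward | $K^{1-2\alpha}$ |
| $\alpha$-Hölder, $\alpha>1/2$ | tanh | fill-forward | bounded |
| $\alpha$-Hölder, $\alpha<1$ | ReLU | fill-forward | $WK^{1-\alpha}$ |

The first line is the main result. There the input law is prescribed, so the inputs cannot be designed to program the network.

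**Overview.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the upper bound and Section 5 the exact rates. All proofs are in the appendix.

## 2 Related works

**Generalization bounds.** Upper bounds for recurrent and continuous-depth models appear in Chen et al. (2020), Fermanian et al. (2021), Marion (2023), Hanson and Raginsky (2024), and Bleistein and Guilloux (2024). Like the last of these, our upper bound covers the parameter space using Lipschitz continuity in the parameters. Gusev et al. (2026) treat the complementary question of how much information a coarse grid loses.

**Lower bounds.** Koiran and Sontag (1998) and Fathollah Pour and Ashtiani (2023) prove lower bounds of order $WK$ for recurrent networks. They allow unbounded weights and designed inputs with no time regularity. Our Hölder constructions adapt the bit extraction idea of Koiran and Sontag and of Bartlett et al. (1998) to bounded weights and vanishing increments. The fBM bound needs a different argument, because random increments corrupt any stored bits.

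**Rough paths and numerical schemes.** Davie (2008) and Bayer et al. (2023) prove stability of Euler-type recursions driven by rough signals. The "bounded" lines of the table are essentially consequences of this theory and of Itô calculus. Davie also gives non-uniqueness examples for insufficiently smooth fields, and our multiscale ReLU construction is in their spirit. The Euler scheme is known not to converge for fBM with $H<1/2$ (see Deya et al., 2012), and trained neural ODEs can depend on their solver (Ott et al., 2021). Non-convergence alone gives no lower bound on sample complexity.

We also use the change of variables of Doss (1977) and Sussmann (1978), and an orbit-counting argument of the kind used in hyperbolic dynamics (Bowen, 1975).

## 3 Learning with Controlled ResNets

### 3.1 The model

Let $D=\{0=t_0<\dots<t_K=1\}$ be a grid with mesh $|D|$. A path $x:[0,1]\to\mathbb R^d$ with $\|x_0\|\le1$ is observed through $\mathbf x_k=x_{t_k}$. The NCDE is $dz_t=G_\theta(z_t)\,dx_t$. With the fill-forward embedding used by Bleistein and Guilloux, it becomes the *controlled ResNet*
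$$
z_0=\sigma(\mathbf U\mathbf x_0+\mathbf b_0),\qquad z_{k+1}=z_k+G_\theta(z_k)(\mathbf x_{k+1}-\mathbf x_k),\qquad f_\theta(\mathbf x)=\Phi^\top z_K .
$$
Here $z_k\in\mathbb R^p$, the activation $\sigma$ is ReLU or tanh, and
$$
G_\theta(z)=\sigma\big(\mathbf A_q\,\sigma(\cdots\sigma(\mathbf A_1z+\mathbf b_1)\cdots)+\mathbf b_q\big)\in\mathbb R^{p\times d}
$$
has hidden layers of width $p$. The parameter set $\Theta\subset\mathbb R^W$ is defined by bounding the Frobenius norm of each of $\Phi,\mathbf U,\mathbf A_h,\mathbf b_h$ by $B$.

**Assumption 1.** For a fixed $\kappa\ge1$, every gap of $D$ lies in $[1/(\kappa K),\kappa/K]$.

The positive constants $c,C$ may change from line to line. They never depend on $n$, $K$ or $D$.

### 3.2 The learning problem

Let $\bar f$ denote $f$ clipped to $[-1,1]$. Clipping rules out lower bounds that merely reflect large outputs. For i.i.d. series $\mathbf x^i\sim P$ and independent fair signs $\varepsilon_i$, set
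$$
\mathrm{Rad}_n(P)=\mathbb E\sup_{\theta\in\Theta}\frac1n\sum_{i=1}^n\varepsilon_i\bar f_\theta(\mathbf x^i).
$$
Up to a constant, this bounds the expected generalization gap for any Lipschitz loss of $\bar f_\theta$. Conversely, with random labels and the loss $(1-y\bar f)/2$, the expected gap of the empirical risk minimizer equals $\mathrm{Rad}_n(P)/2$.

To cover all algorithms, consider the teacher–student model with labels $y\in\{\pm1\}$ and $\mathbb E[y\mid\mathbf x]=\bar f_\theta(\mathbf x)$. Set
$$
\mathrm{Risk}_n(P)=\inf_{\hat f}\sup_{\theta\in\Theta}\mathbb E\|\hat f-\bar f_\theta\|_{L^2(P)}^2,
$$
where $\hat f$ ranges over all estimators based on $n$ labelled series.

**Definition 3.1.** A family $\mathcal P$ of input laws *has complexity* $V$ if, for all $n\ge1$,
$$
c\min\Big\{1,\sqrt{\tfrac Vn}\Big\}\le\sup_{P\in\mathcal P}\mathrm{Rad}_n(P)\le C\min\Big\{1,\sqrt{\tfrac Vn}\Big\}
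\quad\text{and}\quad
\sup_{P\in\mathcal P}\mathrm{Risk}_n(P)\ge c\min\Big\{1,\tfrac Vn\Big\}.
$$

Least squares gives $\mathrm{Risk}_n\le C\,\mathrm{Rad}_n$. Hence order $V$ series are necessary and sufficient to reach a fixed small risk.

## 4 A Generalization Bound for Rough Time Series

Bisect the index range $[0,K]$ repeatedly, as evenly as possible, until only single steps remain. Let $\mathcal T_j$ be the intervals of generation $j\ge0$. For $I=[k,l]$ write $\mathbf x_I=\mathbf x_l-\mathbf x_k$, and define
$$
S(\mathbf x)=\sum_j\sum_{I\in\mathcal T_j}\|\mathbf x_I\|^2,\qquad \Gamma(\mathbf x)=\sum_j\max_{I\in\mathcal T_j}\|\mathbf x_I\|.
$$

**Theorem 4.1.** *For every grid and every input law $P$,*
$$
\mathrm{Rad}_n(P)\le C\sqrt{\frac{W\,(1+\|\Lambda\|_{L^2(P)})}{n}}
$$
*in each of the following cases.*

*(a) $\Lambda=\sum_k\|\mathbf x_{k+1}-\mathbf x_k\|$, for either activation. Here $C$ depends only on $q$ and $B$.*

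*(b) $\Lambda=e^{C\Gamma}S$, for tanh. Here $C$ depends only on $p,d,q,B$.*

Part (a) is the usual Gronwall argument. Part (b) replaces length by a quadratic quantity without losing a factor $\log K$, which is what makes the rates below exact.

## 5 The Exact Cost of Fine Sampling

### 5.1 Fractional Brownian inputs

Let $P_H$ be the law on $D$ of $d\ge2$ independent standard fBMs with Hurst index $H$.

**Theorem 5.1.** *Let $\sigma=\tanh$. For every depth $q$ there are $p_0$ and $B_0$ such that, for all $p\ge p_0$, $B\ge B_0$ and $H\in(0,1)$, the law $P_H$ has complexity*
$$
V=K^{(1-2H)_+}.
$$

For $H<1/2$, uniform convergence therefore holds if and only if $K=o(n^{1/(1-2H)})$. For $H>1/4$, the cause is the fill-forward embedding.

**Proposition 5.2.** *Let $\sigma=\tanh$ and $1/4<H<1/2$. If $f_\theta$ is instead defined by solving the NCDE exactly along the linear interpolation of $\mathbf x$, then $\mathrm{Rad}_n(P_H)\le C/\sqrt n$ on every grid.*

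**Outline of the proof of Theorem 5.1.** After a change of variables, the recursion driven by one channel follows an autonomous ODE. The clock of this ODE is the realized quadratic variation, which is of order $K^{1-2H}$. We choose an ODE with a hyperbolic attractor, so that exponentially many initial states separate however the input perturbs the dynamics. A second channel then converts separation of trajectories into separation of terminal values.

### 5.2 Hölder inputs

Let $\mathcal P_\alpha$ be the set of all laws of series sampled from paths with $\|x_t-x_s\|\le|t-s|^\alpha$.

**Theorem 5.3.** *Let $q=1$, $B\ge3$ and $\alpha\in(0,1)$.*

*(a) For ReLU, with $p\ge6$, $d\ge7$ and $K^{1-\alpha}\ge C\log W$, the family $\mathcal P_\alpha$ has complexity $WK^{1-\alpha}$. All constants depend only on $\alpha,\kappa,B$.*

*(b) For tanh, with $p\ge3$, $d\ge5$ and $\alpha\ne1/2$, the family $\mathcal P_\alpha$ has complexity $K^{(1-2\alpha)_+}$.*

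These lower bounds use piecewise linear paths on which the controlled ResNet solves the NCDE exactly. A better solver does not remove them.

**Corollary 5.4.** *Take the continuous-time ReLU NCDE with $q=1$, $p=d=3$ and $B\ge3$. For every $\alpha<1$, it shatters arbitrarily large sets of piecewise linear paths in the unit $\alpha$-Hölder ball, with a fixed margin $c(\alpha)>0$. Only one scalar parameter needs to vary.*

So the Lipschitz assumption of Bleistein and Guilloux, whose framework includes ReLU, cannot be weakened to any Hölder exponent below one.

## 6 Conclusion

On rough data, finer sampling enlarges the statistical capacity of an NCDE even though it adds no parameters. The exponent depends on the roughness of the path, the activation and the embedding. Using tanh removes the effect for $\alpha>1/2$. Using tanh with exact integration removes it for fBM down to $H>1/4$.

The lower bounds concern real-valued weights and exact arithmetic, and they do not describe which parameters gradient descent selects. The constants $p_0$ and $B_0$ are not explicit. The exact order for ReLU on fBM remains open, as does the tanh case $\alpha=1/2$, where Theorem 4.1 bounds the complexity by $C\log K$.

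---

Appendix A collects the tools and Appendix B proves the upper bounds. Appendices C and D prove the lower bounds for Hölder and fBM inputs.

## A Mathematical background

### A.1 Cited results

**(F1) Bernoulli minoration** (Talagrand, 2014, Chapter 5). If $N$ vectors $v^j\in[-1,1]^n$ are at mutual Euclidean distance at least $a$, then $\mathbb E\max_j\sum_i\varepsilon_iv^j_i\ge c\min\{a\sqrt{\log N},a^2\}$.

**(F2) Universal approximation** (Hornik, 1991). One-hidden-layer networks with a bounded nonconstant $C^2$ activation approximate every $C^2$ function in $C^2$ norm on compact sets.

**(F3) Rough paths** (Friz and Victoir, 2010, Theorems 10.14 and 10.26, and Chapter 15). Let $1/4<H<1/2$ and $\max\{3,1/H\}<r<4$. Let $\omega$ be the $r$-th power of the homogeneous $r$-variation norm of the step-3 signature of linearly interpolated fBM. All moments of $\omega$ are bounded uniformly in the grid. For vector fields bounded in $C^4$, solutions along this path satisfy
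$$
\|z_t-z_0\|\le C(1+\omega),\qquad \|z_1-z_1'\|\le e^{C(1+\omega)}\big(\|z_0-z_0'\|+\|G-G'\|_{C^3}\big).
$$

### A.2 Covering and packing

**Lemma A.1.** *Suppose $\Lambda\ge0$ and $|f_\theta(\mathbf x)-f_{\theta'}(\mathbf x)|\le e^{\Lambda(\mathbf x)}\|\theta-\theta'\|$ on $\Theta$. Then $\mathrm{Rad}_n(P)\le C\sqrt{W(1+\|\Lambda\|_{L^2(P)})/n}$, with $C=C(q,B)$.*

*Proof.* Fix the sample and let $\lambda^2=n^{-1}\sum_i\Lambda(\mathbf x^i)^2$. For $0<\epsilon\le1$, at most $\epsilon^2n$ points have $\Lambda>\lambda/\epsilon$. An $\epsilon e^{-\lambda/\epsilon}$-net of $\Theta$ therefore gives an empirical $L^2$ cover of the clipped class with radius $3\epsilon$. Its log-cardinality is at most $W(\lambda/\epsilon+\log(C/\epsilon))$. The square root of this is integrable at $0$, so Dudley's integral and Jensen's inequality conclude. ∎

**Lemma A.2.** *Let $\Theta_0\subset\Theta$ be finite, with $\log|\Theta_0|\ge c_0V>0$. Suppose $\|f_\theta\|_{L^2(P)}\le1$ and $\|\bar f_\theta-\bar f_{\theta'}\|_{L^2(P)}\ge c_0$ for distinct $\theta,\theta'\in\Theta_0$. Then $P$ satisfies both lower bounds of Definition 3.1, with $c=c(c_0)$.*

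*Proof.* Keep $N=\min\{|\Theta_0|,\lfloor e^{nc_0^4/64}\rfloor\}$ of the functions. By Hoeffding's inequality and a union bound, with probability at least $1/2$ all their squared empirical distances are at least $c_0^2/2$. Fact (F1) gives the Rademacher bound once $n$ is large enough that $N\ge2$. Smaller $n$ follow because $\mathrm{Rad}_n$ is nonincreasing in $n$.

For the risk, multiply each readout $\Phi$ by $\beta$, where $\beta^2=\min\{1,\log|\Theta_0|/(16n)\}$. Since $|\overline{\beta f}-\overline{\beta f'}|\ge\beta|\bar f-\bar f'|$, the new teachers are $\beta c_0$-separated. The data law of each teacher is within Kullback–Leibler divergence $n\beta^2\le\frac1{16}\log|\Theta_0|$ of the law with fair random labels. By Fano's inequality (Pinsker's if $|\Theta_0|<4$), every rule misidentifies some teacher with probability at least $1/4$. Hence $\mathrm{Risk}_n\ge c\beta^2$. ∎

Two consequences will be used.

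- The constant predictors $\pm\sigma(1)$ give the lower bounds whenever $V$ is bounded. So we may assume that $V$ is large.
- Suppose $M$ series admit every sign pattern, with outputs of modulus in $[c,1]$. By the Varshamov–Gilbert bound, Lemma A.2 applies to the uniform law on them with $V=M$.

## B Proof of the upper bounds

### B.1 Proof of Theorem 4.1

By Lemma A.1, it suffices to bound the Lipschitz constant in $\theta$ by $e^{C(1+\Lambda)}$.

**(a)** Induction on the layers gives, with $C=C(q,B)$,
$$
\|G_\theta(z)\|\le C(1+\|z\|),\qquad \|G_\theta(z)-G_{\theta'}(z')\|\le C\|z-z'\|+C(1+\|z\|)\|\theta-\theta'\|.
$$
The discrete Gronwall lemma first gives $1+\|z_k\|\le e^{C(1+\Lambda)}$. A second application gives $\|z_K-z_K'\|\le e^{C(1+\Lambda)}\|\theta-\theta'\|$.

**(b)** For a $C^1$ map $R:\mathbb R^p\times\Theta\to\mathbb R^p$, let
$$
[R]=\sup\|R\|+\sup\|D_zR\|+\sup\frac{\|D_\theta R\|}{1+\|z\|}.
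$$
Compositions are taken in $z$. For $\xi\in\mathbb R^d$ we have
$$
[R\circ(\mathrm{id}+R')]\le[R](1+[R']),\qquad [G\xi]\le C\|\xi\|,\qquad [(G\xi)\circ(\mathrm{id}+R')-G\xi]\le C\|\xi\|\,[R']. \tag{1}
$$
The first inequality is the chain rule. The other two use that $G$, $D_zG$ and $D_z^2G$ are bounded, while $D_\theta G$ and $D_zD_\theta G$ are $O(1+\|z\|)$. In particular $\|D_\theta G(z+w)-D_\theta G(z)\|\le C(1+\|z\|)\|w\|$, as one checks separately for $\|w\|\le1$ and $\|w\|>1$.

For $I=[k,l]$, write the map $z_k\mapsto z_l$ as $\Psi_I=\mathrm{id}+G\mathbf x_I+R_I$, and set $e_I=[R_I]$. For a single step, $e_I=0$. If $I$ has children $I_1,I_2$, then
$$
R_I=R_{I_1}+\big((G\mathbf x_{I_2})\circ\Psi_{I_1}-G\mathbf x_{I_2}\big)+R_{I_2}\circ\Psi_{I_1}.
$$
Let $a_I=C\max_i\|\mathbf x_{I_i}\|$. By (1),
$$
e_I\le e_{I_1}+a_I(a_I+e_{I_1})+e_{I_2}(1+a_I+e_{I_1})\le(1+a_I)(e_{I_1}+e_{I_2}+e_{I_1}e_{I_2})+a_I^2 .
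$$
Since $1+(1+a)s\le(1+s)^{1+a}$ for $a,s\ge0$, the numbers $E_I=\log(1+e_I)$ satisfy
$$
E_I\le(1+a_I)(E_{I_1}+E_{I_2})+a_I^2 .
$$
Along any branch of the tree, the product of the factors $1+a_I$ is at most $e^{C\Gamma}$. Hence $E_{[0,K]}\le Ce^{C\Gamma}S$. Finally, $\|\nabla_\theta f_\theta\|\le C(1+\sqrt S+e_{[0,K]})$ and $\Theta$ is convex. ∎

### B.2 Upper bounds in Theorems 5.1 and 5.3

For ReLU, use part (a) and $\sum_k(t_{k+1}-t_k)^\alpha\le K^{1-\alpha}$.

For tanh, the generations are $j\le\lceil\log_2K\rceil$. Generation $j$ has at most $2^j$ intervals, each of duration at most $3\kappa2^{-j}$. On Hölder paths this gives $\Gamma\le C$ and $S\le C\sum_j2^{j(1-2\alpha)}$, as required.

For fBM, Minkowski's inequality gives $\|S\|_{L^4}\le C\sum_j2^{j(1-2H)}$. Moreover, $\Gamma$ is a seminorm of a Gaussian vector, and $\mathbb E\Gamma\le C\sum_j2^{-jH}\sqrt{1+j}\le C$. By Gaussian concentration, its exponential moments are bounded uniformly in $K$. Thus $\|e^{C\Gamma}S\|_{L^2}\le CK^{(1-2H)_+}$ for $H\neq1/2$.

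For $H=1/2$, the latent state is a martingale. Fix $r>\max\{2,W\}$. The Burkholder inequality and Gronwall's lemma give $\|z_k\|_{L^r}\le C$, and then $\|f_\theta-f_{\theta'}\|_{L^r}\le C\|\theta-\theta'\|$. By Khintchine's inequality, the process $n^{-1/2}\sum_i\varepsilon_i\bar f_\theta(\mathbf x^i)$ satisfies the same increment bound. It vanishes at $\theta=0$, so Kolmogorov's criterion bounds its expected supremum by $C$. ∎

### B.3 Proof of Proposition 5.2

By (F3), all trajectories stay in a ball of radius $C(1+\omega)$. Multiply the fields by a smooth cutoff that equals one on this ball and vanishes at distance one from it. The resulting fields are bounded in $C^4$, and they differ in $C^3$ by at most $C(1+\omega)\|\theta-\theta'\|$. By (F3) again, Lemma A.1 applies with $\Lambda=C(1+\omega)$. ∎

## C Proof of the Hölder lower bounds

### C.1 Two tools

**Lemma C.1.** *Let $g$ be continuous, with $g(\pm r/2)\le-2r$ and $g(\pm r)\ge2r$. Set $s_{-1}=0$ and $s_{j+1}=s_{j-1}+g(s_j)$. For any signs $\epsilon_1,\dots,\epsilon_m$, there is $s_0\in[r/2,r]$ such that $\epsilon_js_j\in[r/2,r]$ for $1\le j\le m$.*

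*Proof.* Put $\epsilon_0=1$. We build nested compact intervals $J_j$ of initial values, starting from $J_0=[r/2,r]$, such that $\epsilon_js_j$ maps $J_j$ onto $[r/2,r]$. On $J_j$ we have $|s_{j-1}|\le r$, so the range of $s_{j+1}$ contains $[-r,r]$. By continuity, $\epsilon_{j+1}s_{j+1}$ maps some subinterval $J_{j+1}$ onto $[r/2,r]$. ∎

Our inputs are concatenations of *blocks*, after which they stay at $0$. A block of scale $r$ is a sequence of moves along coordinate axes. It starts and ends at $0$ and has diameter at most $C_1r/2$, for a large absolute constant $C_1$.

Set $h=|D|^\alpha/C_1$ and suppose $r\ge h$. Perform each move at constant speed, from a grid point to the first grid point at least $\tau=(C_1r)^{1/\alpha}$ later. A move then lasts at most $2\tau$. Within a block,
$$
\|x_t-x_s\|\le\tfrac12C_1r\min\{1,|t-s|/\tau\}\le\tfrac12|t-s|^\alpha .
$$
Since blocks start and end at $0$, any concatenation of total duration at most $1$ lies in the unit Hölder ball.

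In the networks below, the field of each channel does not depend on the coordinates that it changes. The controlled ResNet and the exact NCDE therefore agree on these inputs.

### C.2 Proof of Theorem 5.3(a)

**The network.** Let $p'=\lfloor p/3\rfloor-1$, $\mu=h/(p'+1)$ and $\nu=1/W$. The state consists of scalars $u,a,b$ and vectors $e,e',e''\in\mathbb R^{p'}$, all starting at $0$. Channel 1 moves the gate $u$ by $du=dx^1$. Each other channel $j$ changes certain coordinates by $\sigma(\nu_j(u+\ell))\,dx^j$, as follows.

| Channel $j$ | Coordinate changed | $\ell$ | $\nu_j$ |
|---|---|---|---|
| 2 | $b$ | $a$ | $1$ |
| 3 | $a$ | $b$ | $1$ |
| 4 | each $e_l$ | $l\mu$ | $\nu$ |
| 5 | each $e''_i$ | $i\mu+e'_i$ | $\nu$ |
| 6 | $a$ | $\sum_ie''_i$ | $\nu$ |
| $7,\dots,d$ | each $e'_i$ | $\sum_lT_{ijl}e_l$ | $\nu$ |

The output is $a$, and all other weights are zero. The free parameters are the entries $T_{ijl}\in[1/2,1]$, of which there are $p'^2(d-6)\ge cW$. Every weight of the channels $j\ge4$ has modulus at most $1/W$, so all Frobenius norms are at most $3$.

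**What one block does.** Let $h\le r\le1$. Let $g$ be continuous and piecewise linear on $[-r,r]$, with at most three kinks, $|g'|\le8$ and $|g|\le8r$. Extend it by $0$ to the left of $-2r$, linearly on $[-2r,-r]$, and by a constant to the right of $r$. Then
$$
g(s)=\sum_{i=1}^6c_i\sigma(s+u_i),\qquad |u_i|\le2r,\quad|c_i|\le16,\quad\sum_ic_i=0.
$$
Let $N=\lceil1/r\rceil$. For $i=1,\dots,6$, move the gate to $u_i$ and then move channel $j$ by $c_i/N$. Return the gate to $0$, and repeat this loop $N$ times.

This is a block of scale $r$, of duration at most $Cr^{1/\alpha-1}$. It adds exactly $\nu_jg(\ell)$ to each coordinate changed by channel $j$. At scale $h$ it lasts at most $C|D|^{1-\alpha}$.

**Step 1: load an entry.** Fix $(i_0,j_0,l_0)$ and use four blocks of scale $h$.

1. Use channel 4, with $g$ the hat of slopes $\pm1$ supported on $[(l_0-1)\mu,(l_0+1)\mu]$. Then $e_{l_0}=\nu\mu$ and all other $e_l$ vanish.
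2. Use channel $j_0$, with $g(s)=s$. Then $e'_i=\nu^2\mu T_{ij_0l_0}\in[0,\mu/2]$.
3. Use channel 5, with $g$ the hat of slopes $\pm1$ supported on $[i_0\mu,(i_0+1)\mu]$. Then $e''_{i_0}=\nu e'_{i_0}$ and all other $e''_i$ vanish.
4. Use channel 6, with $g(s)=s$. Then $a=r_*T_{i_0j_0l_0}$, where $r_*=\nu^4\mu$.

**Step 2: extract a sign.** Alternate channels 2 and 3 at scale $h$, with $g(s)=8|s|-6r_*$. This runs the recursion of Lemma C.1 with $r=r_*$, and the even-indexed terms are stored in $a$. Choose $m\ge c|D|^{\alpha-1}$ such that $m+4$ blocks of scale $h$ last at most $1/3$. By Lemma C.1, the entry $T_{i_0j_0l_0}$ can prescribe all the signs $\epsilon_1,\dots,\epsilon_m$. Stop at an even index $k$ with $2\le k\le m$.

**Step 3: amplify it.** Continue alternating, now with $g(s)=4s$. Let $\lambda=2+\sqrt5$, so that $\lambda^2=4\lambda+1$. We have $\epsilon_ks_k\in[r_*/2,r_*]$ and $\epsilon_ks_{k+1}\in[r_*,5r_*]$. By induction,
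$$
\tfrac15r_*\lambda^i\le\epsilon_ks_{k+i}\le2r_*\lambda^i .
$$
So the step that reads $s_{k+i}$ can use a block of scale $\max\{h,2r_*\lambda^i\}$.

Fix a small $r_0=r_0(\alpha)\le1$, and stop at the largest even $i$ with $2r_*\lambda^i\le r_0$. The output then has sign $\epsilon_k$ and modulus in $[r_0/180,r_0]$. Since $h/r_*\le W^5$ and the scales above $h$ are geometric, Step 3 lasts at most
$$
C|D|^{1-\alpha}\log W+Cr_0^{1/\alpha-1}.
$$
Because $\alpha<1$, we can choose $r_0$ so that the second term is at most $1/3$. The hypothesis on $K$ makes the first term at most $1/3$ and ensures $h\le r_0$.

The paths indexed by $(i_0,j_0,l_0,k)$ do not depend on $T$. There are at least $cWK^{1-\alpha}$ of them, and they admit every sign pattern with margin $r_0/180$. Lemma A.2 concludes. ∎

### C.3 Proof of Corollary 5.4

Keep only the coordinates $u,a,b$ and channels 1–3. Let the initial bias set $a_0\in[h/2,h]$. Perform Steps 2 and 3 with $r_*=h$, and let $|D|\to0$. ∎

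### C.4 Proof of Theorem 5.3(b)

Only $\alpha<1/2$ needs a proof. With $\sigma=\tanh$, take
$$
du=\sigma(1)\,dx^1,\qquad db=\sigma(u+a)\,dx^2+\sigma(u)\,dx^4,\qquad da=\sigma(u+b)\,dx^3+\sigma(u)\,dx^5 .
$$
Start from $u=b=0$, let the initial bias set $a_0\in[1/4,1/2]$, and output $a$. Choose $c_1,c_2$ so that $c_1\sigma'+c_2$ equals $-2$ at $\pm1/4$ and $2$ at $\pm1/2$.

Let $N=\lceil h^{-2}\rceil$. Raise the gate to $h$, and move channels 2 and 4 by $c_1/(Nh)$ and $c_2/(Nh)$. Then lower the gate to $0$ and undo both moves. Repeating this $N$ times gives a block of scale $h$ and duration at most $C|D|^{1-2\alpha}$. It adds to $b$ the amount
$$
g(a)=c_1\frac{\sigma(a+h)-\sigma(a)}h+c_2\frac{\sigma(h)}h .
$$
Channels 3 and 5 likewise add $g(b)$ to $a$.

For small $h$, Lemma C.1 applies with $r=1/2$. The paths that stop after an even number of blocks therefore form a set of size $cK^{1-2\alpha}$ that is shattered with margin $1/4$. Lemma A.2 concludes. ∎

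## D Proof of the lower bound for fractional Brownian motion

### D.1 A hyperbolic flow

Let $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, with eigenvalues $\lambda^{\pm1}$, where $\lambda>1$, and eigenvectors $e_\pm$. Let $M$ be the quotient of $\mathbb T^2\times\mathbb R$ by $(\xi,s+1)\sim(A\xi,s)$. The fields $E_1=\lambda^{-s}e_+$, $E_2=\lambda^se_-$ and $E_3=\partial_s$ form a global frame on this compact 3-manifold.

Embed $M$ in $\mathbb R^6$ by Whitney's theorem, with normal bundle $\mathcal N$. Its normal bundle in $\mathbb R^9$ is $\mathcal N\oplus\mathbb R^3\cong\mathcal N\oplus TM$, which is trivial. So an open set $O\subset\mathbb R^9$ is diffeomorphic to $M\times\mathbb R^6$. On $O$ define the flow
$$
\varphi_t(\xi,s,r)=(\xi,s+t,e^{-t}r),
$$
and let $F$ be its generator. For $t>0$, the compact set $N=M\times\{\|r\|\le1\}$ is mapped into its interior.

Complete the frame with the coordinate fields of $r$. In this frame,
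$$
D\varphi_t=\mathrm{diag}(\lambda^t,\lambda^{-t},1,e^{-t},\dots,e^{-t}).
$$
Let $\mathcal C$ be the cone of tangent vectors with $\zeta_1\ge\|(\zeta_2,\dots,\zeta_9)\|$. Call a $C^1$ arc in $N$ *admissible* if its velocity $\zeta$ lies in $\mathcal C$, and define its length as $\int\zeta_1$.

**An observable.** For $s\in[0,1]$ let $\chi(\xi,s,r)=\phi_1(s)\cos2\pi\xi_1+\phi_2(s)\sin2\pi\xi_1$. Here $\phi_1,\phi_2$ are smooth bumps of height one with disjoint supports in $(0,1)$. Then $\chi$ is smooth on $O$, and $|E_1\chi|\ge c$ somewhere on every orbit segment of duration $2$.

Put $\chi_t=\chi\circ\varphi_t-\chi$. For $\zeta\in\mathcal C$ at $y\in N$, uniformly in $t\ge0$,
$$
d\chi_t(\zeta)=\lambda^t\zeta_1\,(E_1\chi)(\varphi_ty)+O(\zeta_1).
$$
Fix $T\ge3$ large, with $\lambda^T\ge8$. Then each $y\in N$ has a time $t\in[T-3,T-1]$ and a sign such that $\pm d\chi_t(\zeta)\ge2\zeta_1$ on the cone at $y$.

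Set $L=\lceil2\lambda^T\rceil$ and define the pseudometric $\mathsf d(y,y')=\max_{0\le t\le T-1}|\chi_t(y)-\chi_t(y')|$. By uniform continuity, there is $\rho>0$ such that
$$
\mathsf d(y,y')\ge\ell\quad\text{whenever an admissible arc of length }\ell\le L\rho\text{ joins }y\text{ to }y'. \tag{2}
$$

Call a $C^1$ map $\Psi:N\to N$ *expanding* if $D\Psi$ preserves $\mathcal C$ and $4\zeta_1\le(D\Psi\,\zeta)_1\le L\zeta_1$ on $\mathcal C$. By compactness, every map close enough to $\varphi_T$ in $C^1(N)$ is expanding. Fix an integral curve $\gamma_0:[0,1]\to N$ of $\rho E_1$.

**Lemma D.1.** *There is $\eta>0$ with the following property. Let $\Psi_1,\dots,\Psi_m$ be expanding, and set $\gamma_j=\Psi_j\circ\gamma_{j-1}$. For each $a\in[0,1]$, the set of $a'$ such that $\mathsf d(\gamma_j(a),\gamma_j(a'))>\rho/2$ for at most $\eta m$ indices $j\in\{1,\dots,m\}$ has Lebesgue measure at most $2^{-m}$.*

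*Proof.* Fix a set $Z$ of exceptional indices. Consider the $a'$ with $\mathsf d(\gamma_j(a),\gamma_j(a'))\le\rho/2$ for all $j\notin Z$. We show by induction on $j$ that they are covered by $L^{|Z\cap[1,j]|}$ intervals, on each of which $\gamma_j$ has length at most $\rho$.

This holds for $j=0$. On an interval from step $j-1$, the arc $\gamma_j$ has length at most $L\rho$. If $j\in Z$, cut it into $L$ pieces. If $j\notin Z$, any two of the points considered have images within $\mathsf d$-distance $\rho$. By (2), they all lie in one subarc of length at most $\rho$.

The speed of $\gamma_m$ is at least $4^m\rho$, so each final interval has measure at most $4^{-m}$. Choose $\eta$ with $(2L)^\eta\le4/3$. The total measure is at most
$$
4^{-m}\sum_{|Z|\le\eta m}L^{|Z|}\le4^{-m}(2L)^{\eta m}\sum_Z2^{-|Z|}\le4^{-m}(4/3)^m(3/2)^m=2^{-m}.\qquad∎
$$

### D.2 Quadratic variation as a clock

This step is deterministic. Let $(X_k,Y_k)$ be a series with two channels and $X_0=0$. Write $\delta_k=X_{k+1}-X_k$, and $Q(I)=\sum_{k\in I}\delta_k^2$ for an interval $I$ of indices.

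**Proposition D.2.** *For every $q$ there are constants $p_0,B_0,T_0,c_0,C_0>0$ and tanh controlled ResNets $f_a$, $a\in[0,1]$, with latent dimension $p_0$ and norms at most $B_0$, such that*
$$
f_a=\sum_{k<K}w_k(a)(Y_{k+1}-Y_k)
$$
*on every such series. The $w_k(a)$ depend only on $a$ and $X$, and they have the following properties.*

*(i) $|w_k|\le C_0$, and $|w_l-w_k|\le C_0\big(\max_{k\le i\le l}|X_i-X_k|+Q([k,l))\big)$ for $k<l$.*

*(ii) Suppose $\max_k|X_k|\le1$ and $Q([0,K))\ge T_0(m+1)$. Then there are disjoint index intervals $J_1,\dots,J_m$, determined by $X$, with $Q(J_j)\le T_0$. For each $a$, every $a'$ outside a set of measure at most $2^{-m}$ is separated from $a$ by at least $c_0m$ of them.*

*Here $J$ separates $a$ from $a'$ if it contains intervals $I,I'$ with $Q(I),Q(I')\ge1$ such that the difference $\tilde w=w(a)-w(a')$ satisfies $|\tilde w_k-\tilde w_l|\ge c_0$ for all $k\in I$ and $l\in I'$.*

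*Proof.* **The network.** Let $N'\subset O$ be a compact neighbourhood of $N$, and let $\tilde\sigma$ be the $q$-fold composition of tanh. Given $\iota>0$, use (F2) to choose one-hidden-layer networks $g$ and $\hat\chi$ with activation $\tilde\sigma$ such that
$$
\|g(u,v)+2uF(v)\|_{C^2([-1,1]\times N')}\le\iota,\qquad\sup_{N'}|\hat\chi-\chi|\le\iota .
$$
Both networks are globally bounded, as are their derivatives of each order. For a small $\epsilon>0$, chosen after $g$, define
$$
v_0=\gamma_0(a),\qquad v_{k+1}=v_k+\epsilon\,g(X_k,v_k)\,\delta_k,\qquad w_k=\hat\chi(v_k).
$$

To realize this as a controlled ResNet, give each hidden unit one latent coordinate. That coordinate accumulates the unit's value against the increments of $X$ (for units of $g$) or of $Y$ (for units of $\hat\chi$). One more unit, with constant value, accumulates a multiple of $X_k$. Nine frozen coordinates, set by $\mathbf b_0$, store a fixed small multiple of $\gamma_0(a)$.

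Then $X_k$, $v_k$ and the output are linear functions of the latent state. Every preactivation is therefore affine in the latent state, which defines $\mathbf A_1$ and $\mathbf b_1$. The later layers pass each unit through, and the last layer places it in its own row and channel. Since $\tanh0=0$, all other entries vanish.

**Change of variables.** Let $\Xi(u,\cdot)$ be the solution map of $dv/du=\epsilon g(u,v)$ from time $u$ back to time $0$. Then $\partial_u\Xi+\epsilon\,D_v\Xi\,g=0$. For $|u|\le1$,
$$
\Xi(u,v)=v-\epsilon\int_0^ug(r,v)\,dr+O(\epsilon^2),
$$
uniformly and with three derivatives in $(u,v)$.

Suppose $\max_k|X_k|\le1$, and put $y_k=\Xi(X_k,v_k)$. The step from $(X_k,v_k)$ is $\delta_k\Sigma_k$, where $\Sigma_k=(1,\epsilon g(X_k,v_k))$. The derivative of $\Xi$ in this direction vanishes, so Taylor's formula gives
$$
y_{k+1}-y_k=\delta_k^2\int_0^1(1-r)\,D^2\Xi\big((X_k,v_k)+r\delta_k\Sigma_k\big)[\Sigma_k,\Sigma_k]\,dr .
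$$
As a function of $y_k$, we have $v_k=y_k+O(\epsilon)$ in $C^1$. Therefore
$$
y_{k+1}=y_k+\epsilon\delta_k^2F_k(y_k),\qquad F_k(y)=-\int_0^1(1-r)\,\partial_ug(X_k+r\delta_k,y)\,dr+O(\epsilon), \tag{3}
$$
where the error is in $C^1$. In particular $\|F_k-F\|_{C^1(N')}\le\iota+O(\epsilon)$.

For (i), we may assume $\max_{k\le i\le l}|X_i-X_k|\le1$, since $\hat\chi$ is bounded. Repeat the computation, transporting to time $X_k$ instead of $0$. It gives $\|v_l-v_k\|\le C(|X_l-X_k|+Q([k,l)))$. As $\hat\chi$ is Lipschitz, (i) follows.

**Following the flow.** Set $\tau_k=\epsilon Q([0,k))$. Equation (3) is a perturbed Euler scheme for $F$ with clock $\tau_k$ and steps at most $4\epsilon$. Apply Gronwall's lemma to (3) and to its linearization. Taking $\iota$ small and then $\epsilon$ small, we make the map $y_k\mapsto y_l$ as close as we wish to $\varphi_{\tau_l-\tau_k}$ in $C^1(N)$. This holds uniformly over all series with $\max_k|X_k|\le1$ and all $k\le l$ with $\tau_l-\tau_k\le T+1$.

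Let $k_j=\min\{k:\tau_k\ge jT\}$, $J_j=[k_j,k_{j+1})$ and $T_0=(T+1)/\epsilon$. Each $J_j$ has clock duration within $4\epsilon$ of $T$. We can therefore arrange that every map $\Psi_j:y_{k_{j-1}}\mapsto y_{k_j}$ is expanding. With $\gamma_j(a)=y_{k_j}$, we can also arrange that
$$
\big|w_k(a)-\chi\big(\varphi_{\tau_k-\tau_{k_j}}\gamma_j(a)\big)\big|\le\rho/32\qquad(k\in J_j). \tag{4}
$$

**Separation.** Fix $\varsigma\in(0,1/2]$, independent of $\iota$ and $\epsilon$, such that $\chi$ varies by at most $\rho/32$ along orbit segments in $N$ of duration $\varsigma$. Suppose $\mathsf d(\gamma_j(a),\gamma_j(a'))>\rho/2$, with the maximum attained at $t\le T-1$.

Let $I$ and $I'$ consist of the $k\in J_j$ for which $\tau_k-\tau_{k_j}$ lies in $[0,\varsigma]$ and in $[t,t+\varsigma]$ respectively. Both have $Q\ge\varsigma/\epsilon-4\ge1$ for small $\epsilon$. By (4), for $k\in I$ and $l\in I'$,
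$$
|\tilde w_k-\tilde w_l|\ge\rho/2-8\cdot\rho/32=\rho/4.
$$
Lemma D.1 now gives (ii), with $c_0=\min\{\eta,\rho/4\}$. ∎

### D.3 Proof of Theorem 5.1

Let $H<1/2$ and $V=K^{1-2H}$, with $K$ large. Let $X$ and $Y$ be the first two channels of the fBM. Use the networks of Proposition D.2, padded with zeros.

**Covariance.** The increments of either channel have off-diagonal covariances $-\beta_{kl}$, where by Assumption 1
$$
\beta_{kl}=H(1-2H)\int_{t_k}^{t_{k+1}}\!\!\int_{t_l}^{t_{l+1}}|t-s|^{2H-2}\,ds\,dt\ \asymp\ K^{-2H}|k-l|^{2H-2}.
$$
The row sums $\beta_k=\mathrm{Cov}(\delta_k,X_K)$ are nonnegative and add up to $1$. Hence, for real numbers $w_k$,
$$
\mathrm{Var}\Big(\sum_kw_k(Y_{k+1}-Y_k)\Big)=\sum_{k<l}\beta_{kl}(w_k-w_l)^2+\sum_k\beta_kw_k^2. \tag{5}
$$
The same sign pattern shows that the absolute row sums of the covariance matrix are at most $2|D|^{2H}$. This also bounds its operator norm.

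**A good event.** By Gaussian concentration, for each index interval $I$,
$$
\big|\sqrt{Q(I)}-\sqrt{\mathbb EQ(I)}\big|\le1/2
$$
except with probability $2e^{-cK^{2H}}$. Let $\mathcal E$ be the event that this holds for all $I$ and that $\max_k|X_k|\le1$. An fBM stays in $[-1,1]$ with positive probability, so a union bound gives $\mathbb P(\mathcal E)\ge\pi_0$ for a constant $\pi_0>0$.

We have $\mathbb EQ(I)\asymp|I|K^{-2H}$, where $|I|$ is the number of indices. So the following hold on $\mathcal E$:

- $Q(I)\ge1$ implies $|I|\ge cK^{2H}$.
- $Q(J)\le T_0$ implies $|J|\le CK^{2H}$.
- Proposition D.2(ii) applies with a deterministic $m\ge cV$.

**Separation of outputs.** Put $s^2=V^{1-2H}\ge1$. Apply (5) to $w(a)-w(a')$. On $\mathcal E$, each separating interval contributes at least
$$
c\,(K^{2H})^2\,K^{-2H}\,(K^{2H})^{2H-2}=cV^{-2H}.
$$
If $c_0m$ intervals separate $a$ from $a'$, then conditionally on $X$ the difference $f_a-f_{a'}$ is a centred Gaussian with variance at least $cs^2$.

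**Size of outputs.** Let $j=l-k>0$. Proposition D.2(i), self-similarity and Minkowski's inequality give
$$
\mathbb E(w_k-w_l)^2\le C(j/K)^{2H}+C\min\{1,j^2K^{-4H}\}.
$$
By (5),
$$
\mathbb Ef_a^2\le C+CK^{1-2H}\sum_{j\le K}j^{2H-2}\Big((j/K)^{2H}+\min\{1,j^2K^{-4H}\}\Big)\le C\big(K^{1-4H}+\log K+K^{(1-2H)^2}\big)\le Cs^2 .
$$

**Packing.** Call $a$ and $a'$ *far* if, with probability at least $\pi_0/2$, the event $\mathcal E$ holds and at least $c_0m$ intervals separate them. This relation is symmetric and deterministic.

Fix $a$. If $a'$ is not far from $a$, then with probability at least $\pi_0/2$ the event $\mathcal E$ holds and $a'$ lies in the exceptional set of Proposition D.2(ii). By Fubini's theorem, the set of such $a'$ has measure at most $2^{1-m}/\pi_0$. A greedy choice therefore gives at least $\pi_02^{m-1}$ pairwise far points.

For a far pair, $|f_a-f_{a'}|\ge cs$ with probability at least $\pi_0/4$. Divide every readout by $C's$, where the constant $C'\ge1$ is large enough that the rescaled outputs have second moment at most $\pi_0/16$. The parameters remain in $\Theta$, and each output is clipped with probability at most $\pi_0/16$.

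The clipped outputs of a far pair thus differ by at least $c/C'$ with probability at least $\pi_0/8$. We have found $e^{cV}$ predictors that satisfy the hypotheses of Lemma A.2 under $P_H$. Together with Appendix B.2, this proves Theorem 5.1. ∎
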